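# Learning in Context Beyond the Pretraining Length Takes $m^{3d}/n^d$ Tasks

Claude

*Autonomous unpublished manuscript*

## Abstract

In-context learners are often used on prompts longer than any seen during pretraining. We determine how many pretraining tasks this requires. Tasks are drawn from an arbitrary prior on a class of VC dimension $d$, inputs follow an arbitrary unknown distribution, and labels are flipped at a fixed positive rate. After seeing $T$ prompts of length $n\ge d$, the learner must match the Bayes predictor on prompts of length $m$, up to constant cumulative regret. We prove that the minimax number of tasks is $m^{d+o(1)}$ when $m\le n$, and $m^{3d+o(1)}/n^d$ whenever $m/n\to\infty$. Exceeding the pretraining length by any constant factor already costs a polynomial factor in tasks. In particular, the attainable length stalls at $n^{1+o(1)}$ while $T$ grows from $n^d$ to $n^{2d}$. The upper bound rests on an inequality, with optimal exponent, that controls a signed measure on a VC class by its $d$-point marginals, and on an information-theoretic reduction to a finite set of inputs.

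## 1 Introduction

A pretrained sequence model can solve a new prediction problem from examples placed in its prompt (Brown et al., 2020). A common account of this *in-context learning* (ICL) is Bayesian: pretraining teaches the model a prior over tasks, and the model conditions on the prompt (Xie et al., 2022; Müller et al., 2022). Longer prompts can improve accuracy substantially (Agarwal et al., 2024), but models often fail at lengths they were not trained on (Anil et al., 2022). It is therefore natural to ask how much of this failure is statistical.

Existing generalization bounds for broad families of tasks concern test prompts no longer than the pretraining prompts (Jeon et al., 2024; Wakayama and Suzuki, 2025; Liu et al., 2026). Mismatched lengths have been analyzed for linear attention on Gaussian regression tasks (Zhang et al., 2024; Wu et al., 2024). There, the prior has a fixed finite number of parameters. An unrestricted prior is harder, because longer prompts expose ever finer features of it.

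The closest results come from transfer learning. Yang, Hanneke and Carbonell (2013) showed that $d$ noiseless examples per task identify a prior on a class of VC dimension $d$. In a sequel (2015), they bounded the estimation rate for priors with smooth densities and asked what is gained from more examples per task. Their argument controls the total variation error at length $m$ by $O(m^{2d+2})$ times the square root of the error at length $d$. Even with parametric accuracy at length $d$, this calls for order $m^{8d+8}$ tasks, and it makes no use of longer pretraining prompts. To our knowledge, the following question has remained open.

> How many tasks of length $n$ are necessary and sufficient to be nearly Bayes optimal at length $m$?

**Our contributions.** We answer this question for VC classes under random classification noise. We place no smoothness condition on the prior and assume no knowledge of the input distribution.

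- We show that **$m^{3d+o(1)}/n^d$ tasks suffice** for every class of VC dimension $d$ and all $d\le n\le m$.
- We prove a **matching lower bound** whenever $m/n\to\infty$. It applies to every learner, whatever its architecture.
- We show that **the cost jumps at the pretraining length**. While $m^{d+o(1)}$ tasks suffice for $m\le n$, the exponent is strictly larger than $d$ for each fixed ratio $m/n>1$, and it tends to $2d$ as this ratio grows.
- We obtain a **task diversity threshold for length generalization**. In the worst case, polynomial extrapolation begins only at $T=n^{2d}$, the square of the number of tasks needed at the pretraining length itself.

Section 2 defines the model. Section 3 collects basic regret bounds and treats $m\le n$. Section 4 gives the main upper bound and Section 5 the lower bounds. Proofs are in the appendix.

### 1.1 Other Related Works

**Length generalization.** Huang et al. (2025) and Chen et al. (2025) study when a function is identified by its values on all sufficiently short inputs. In our setting, identification holds as soon as $n\ge d$, and the issue is the number of samples.

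**Few examples per task.** Aliakbarpour et al. (2024) learn a shared representation from very short tasks. Their benchmark is the best representation in a class, whereas ours is the Bayes predictor for the whole prior.

**Population recovery.** Wigderson and Yehudayoff (2012) and De et al. (2016) recover sparse distributions on the Boolean cube from corrupted samples. Isolating an atom by a short conjunction, as we do for Theorem 4.1, is related to the partial identification method of the former work.

## 2 Problem Setup

### 2.1 Classification Tasks

Let $\mathcal C$ be a class of functions $h:\mathcal X\to\{0,1\}$, let $\pi$ be a prior on $\mathcal C$, and let $D$ be a distribution on $\mathcal X$. A prompt of length $k$ is generated by drawing $h\sim\pi$ and setting
$$X_i\sim D,\qquad Y_i=h(X_i)\oplus e_i,\qquad e_i\sim\mathrm{Bernoulli}(\eta),\qquad 1\le i\le k,$$
with all draws independent. We denote its law by $P_\pi^k$ and write $\rho(h,g)=D(h\ne g)$.

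**Assumption 1.** *The class $\mathcal C$ has VC dimension at most $d$, where $d\geq 1$, and $0<\eta<1/2$. The learner knows $\mathcal C$ and $\eta$, but neither $\pi$ nor $D$.*

We impose the usual measurability conditions on $\mathcal C$. Throughout,
$$A=\frac{1-\eta}{\eta},\qquad a=\log A,\qquad \kappa=(1-2\eta)a,$$
so that $\kappa$ is the KL divergence between the two label distributions. Logarithms are natural and $m$ is sufficiently large. Constants, including those hidden in $\lesssim$, depend only on $d$ and $\eta$ unless stated otherwise.

### 2.2 In-Context Regret

An in-context predictor $Q$ assigns probabilities $Q(Y_k\mid X_{1:k},Y_{1:k-1})$. The Bayes predictor $Q_\pi$ uses the true conditional probabilities, which do not depend on $D$. The regret at length $m$ is
$$\mathrm{Reg}_m(Q)=\sum_{k=1}^m\mathbb E\log\frac{Q_\pi(Y_k\mid X_{1:k},Y_{1:k-1})}{Q(Y_k\mid X_{1:k},Y_{1:k-1})}.$$
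By the chain rule, $\mathrm{Reg}_m(Q_{\tilde\pi})=\mathrm{KL}(P_\pi^m\|P_{\tilde\pi}^m)$ for every prior $\tilde\pi$.

A learner maps $T$ independent prompts of length $n$ to a predictor $\widehat Q$, and may be randomized.

**Definition 2.1 (task complexity).** Let $T_{\mathcal C}(n,m,\varepsilon)$ be the least $T$ for which some learner satisfies $\mathbb E\,\mathrm{Reg}_m(\widehat Q)\le\varepsilon$ for all $\pi$ and $D$. Let $T_d(n,m,\varepsilon)$ be its supremum over classes of VC dimension at most $d$.

**Remark 2.2.** Bayes probabilities lie in $[\eta,1-\eta]$, so we may clip predictions to this interval. On it, the binary KL divergence lies between $2(p-q)^2$ and $(p-q)^2/(\eta(1-\eta))$. All our results therefore hold for cumulative squared loss as well, after changing $\varepsilon$ by a constant factor.

## 3 Regret Bounds for Pretrained Predictors

The first lemma separates the cost of moving concepts from the cost of reweighting them.

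**Lemma 3.1.** *Let $\pi',\tilde\pi$ be finitely supported priors and let $(h,h')$ be a coupling of $\pi$ and $\pi'$. Then*
$$\mathrm{Reg}_m(Q_{\tilde\pi})\le \mathrm{KL}(\pi'\|\tilde\pi)+am\,\mathbb E\rho(h,h').$$
*In particular, $\mathrm{Reg}_m(Q_{\tilde\pi})\le am$.*

We also need two classical facts about VC classes.

**Lemma 3.2** (Sauer, 1972; Boucheron et al., 2005, Theorem 5.1). *The class $\mathcal C$ realizes at most $(N+1)^d$ patterns on $N$ inputs. If the inputs are i.i.d. from $D$ and $\rho_N$ is the empirical disagreement, then with probability at least $1-1/N$,*
$$\rho(h,g)\le2\rho_N(h,g)+\xi_N\quad\text{for all }h,g\in\mathcal C,\qquad \xi_N=\frac{8d\log(2N+1)+4\log(4N)}{N}.$$

Together, these lemmas show that the uniform prior on a suitable $1/m$-net has regret $O(\log m)$. Such a net can be built without labels. The purpose of pretraining is to remove this logarithmic regret.

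When $m\le n$, we can treat each prompt as a single observation and use a covering argument, as Kim et al. (2024) do for regression.

**Proposition 3.3 (within the pretraining length).** *If $m\le n$ and $1/m\le\varepsilon\le1$, then*
$$T_d(n,m,\varepsilon)\lesssim m^d\,\varepsilon^{-d-1}\log^{d+1}m.$$

The proofs are in Appendix A.

## 4 Generalizing Beyond the Pretraining Length

### 4.1 Recovering a Prior from Its Marginals

For a signed measure $\nu$ on $\{0,1\}^M$, let $\nu_I$ be its marginal on $I\subseteq[M]$, and put
$$|\nu|_d=\max_{|I|\le d}\ \max_{y\in\{0,1\}^I}|\nu(h_I=y)|.$$

**Theorem 4.1 (marginal inequality).** *If $M\ge4d$ and the support of $\nu$ has VC dimension at most $d$, then*
$$\|\nu\|_1\le\Lambda(M)\,|\nu|_d,\qquad \Lambda(M)=(128ed)^{2d}\,M^d\exp\!\Big(5d\sqrt{\log M\log\log M}\Big).$$

The exponent $d$ is optimal. Take a product of $d$ classes of thresholds, each on $M/d$ points, and give its concepts weights $\pm1$ in a checkerboard pattern. Every conjunction defines a box, so $|\nu|_d\le1$, while $\|\nu\|_1\ge(M/d)^d$.

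The proof, in Appendix B, deletes coordinates one at a time. Each deletion merges pairs of cells, and the one-inclusion graph bound of Haussler et al. (1994) limits how many pairs merge. Tracking $\|\nu_I\|_1$ gives exponent $2d$, because cancellation can destroy both cells in a pair. We instead track the largest mass that a short conjunction can isolate within a cell. This preserves nearly all of the heavier cell and halves the exponent.

**Remark 4.2.** Yang et al. (2015) state such an inequality with factor $O(M^{d+2})$. Their derivation uses a factor $d(M-d)^2$ for each single pattern, which fails for $d\ge3$. Indeed, on the sets of size at most $d$, define $\nu$ by $\nu(h\supseteq I)=\mathbf 1\{|I|=d\}$. Then $|\nu|_d=1$, but the empty concept has mass $\pm\binom Md$. We do not use that step, and Theorem 4.1 restores their inequality up to a constant.

### 4.2 A Fixed Set of Inputs

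Let $H\subseteq\{0,1\}^N$ have VC dimension at most $d$, and let $\Delta(H)$ be the set of priors on $H$. For $S\subseteq[N]$, an *$S$-prompt* from $\mu\in\Delta(H)$ reveals a uniformly random $n$-tuple of distinct elements of $S$, together with their noisy labels under a fresh $h\sim\mu$.

**Lemma 4.3.** *Let $n\ge d$, $|S|=M\ge\max(n,4d)$ and $0<\delta_0\le1$. From*
$$T_0=\left\lceil\frac{4}{(1-2\eta)^{2d}}\Big(\frac{dM}{n}\Big)^d\frac{\Lambda(M)^2}{\delta_0^2}\log\frac{2(3M)^d}{\delta_0}\right\rceil\tag{1}$$
*independent $S$-prompts, one can compute $\hat\mu\in\Delta(H)$ with $\mathbb E\,\mathrm{TV}(\hat\mu_S,\mu_S)\le2\delta_0$.*

This explains the rate. Each marginal is needed to accuracy about $M^{-d}$, which takes $M^{2d}$ observations. Only a fraction of order $(n/M)^d$ of the prompts contain its $d$ inputs.

### 4.3 Inputs That Never Repeat

Lemma 4.3 needs the same inputs to recur across tasks, which never happens when $D$ is continuous. We show that this costs only a factor $m^{o(1)}$.

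Collect all $N=nT$ pretraining inputs and shuffle them. Conditionally on the shuffled list, the data form the following *pool experiment*. The class $H$ consists of the patterns of $\mathcal C$ on the list, and the unknown $\mu\in\Delta(H)$ is induced by $\pi$. The set $[N]$ is split uniformly at random into $T$ ordered $n$-tuples. Each tuple receives noisy labels from an independent $h\sim\mu$.

Let $\rho_N$ be the normalized Hamming distance on $H$. Let $W$ be the transport distance on $\Delta(H)$ for the metric
$$c(h,g)=\min\{1,m\rho_N(h,g)\}.$$

**Proposition 4.4.** *Let $d\le n\le m$ and $m^{-2}\le\delta\le1$. There is a $T$ with*
$$\frac{m^2}{\delta^2}\le T\le\frac{m^{3d}}{n^d\,\delta^{3d+2}}\,e^{C\sqrt{\log m\log\log m}}$$
*such that, for every $H\subseteq\{0,1\}^{nT}$ of VC dimension at most $d$, some estimator in the pool experiment satisfies $\sup_\mu\mathbb E\,W(\mu,\hat\mu)\le9\delta$.*

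The proof, in Appendix C, supposes that the learner is given an approximation of $\mu$ as a hint. Real prompts cannot keep revealing information about this hint indefinitely. For random $S$, an $S$-prompt reveals exactly as much as a real prompt. Hence, after enough real prompts, Lemma 4.3 can rebuild the hint from simulated prompts that carry little information. Repeating this step makes the hint unnecessary. The use of low-information approximations follows rate-distortion analyses of Bayesian learning (Russo and Van Roy, 2022; Jeon et al., 2024).

Combining Proposition 4.4 with Lemma 3.1 gives our main upper bound.

**Theorem 4.5 (length generalization).** *For $d\le n\le m$ and $1/m\le\varepsilon\le1$,*
$$T_d(n,m,\varepsilon)\le\frac{m^{3d}}{n^d\,\varepsilon^{3d+2}}\,e^{C\sqrt{\log m\log\log m}}.$$

## 5 Minimax Lower Bounds

One class gives all our lower bounds. On $\mathcal X=[d]\times\mathbb N$, let
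$$\mathcal C_d=\{h_z:z\in\mathbb N^d\},\qquad h_z(i,j)=\mathbf 1\{j=z_i\}.$$
Each concept marks one point in each of $d$ blocks, so the VC dimension is $d$. We hide information in the joint law of the marked points while keeping every $(d-1)$-wise marginal uniform. A long prompt locates these points. In a short prompt, they are confused with flipped labels.

**Theorem 5.1.** *Let $0<\varepsilon\le\frac15\log m$, and write $T^*=T_{\mathcal C_d}(n,m,\varepsilon)$.*

1. *For every $n$, $\ T^*\gtrsim e^{-(4d+2)\varepsilon}\,m^d/\log^dm$.*
2. *For every $\gamma>1$ there is $c>0$ such that $T^*\gtrsim e^{-(4d+2)\varepsilon}\,m^{d+c}$ whenever $m\ge\gamma n$. Here the constants also depend on $\gamma$.*
3. *If $n<d$, then $T^*=\infty$. If $d\le n\le m$, then*
$$T^*\gtrsim e^{-(4d+2)\varepsilon}\,\frac{m^{3d-Cn/m}}{n^d\log^{3d}m}.$$

The proof is in Appendix D. Comparing with Proposition 3.3 and Theorem 4.5 answers the question posed in the introduction.

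**Corollary 5.2 (minimax task complexity).** *Let $m\to\infty$ with $n=n(m)\ge d$. Let $\varepsilon$ be constant or, more generally, satisfy $\varepsilon\ge m^{-o(1)}$ and $\varepsilon=o(\log m)$. Then*
$$T_d(n,m,\varepsilon)=\begin{cases}m^{d+o(1)}&\text{if }m\le n,\\[2pt] m^{3d+o(1)}/n^d&\text{if }m/n\to\infty.\end{cases}$$

Solving the same bounds for $m$ gives the length that a pretraining set can support.

**Corollary 5.3 (attainable length).** *Fix $\alpha,\beta>0$. Let $T=\lceil n^\beta\rceil$, $m=\lceil n^\alpha\rceil$ and $n\to\infty$, and define*
$$\alpha^*(\beta)=\begin{cases}\beta/d&\beta\le d,\\ 1&d\le\beta\le2d,\\ (\beta+d)/(3d)&\beta\ge2d.\end{cases}$$
*If $\alpha<\alpha^*(\beta)$, the minimax regret tends to zero for every class of VC dimension at most $d$. If $\alpha>\alpha^*(\beta)$, the minimax regret for $\mathcal C_d$ is $\Omega(\log m)$.*

Beyond this length, pretraining improves on a label-free prior by at most a constant factor in the worst case. The middle regime is a **plateau**: raising the number of tasks from $n^d$ to $n^{2d}$ does not improve the exponent of the attainable length.

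**Remark 5.4 (the role of noise).** For noiseless labels and $2d\le n\le m$, all priors $\pi,\pi'$ satisfy
$$\mathrm{TV}(P_\pi^m,P_{\pi'}^m)\le\frac{\binom m{2d}}{\binom n{2d}}\,\mathrm{TV}(P_\pi^n,P_{\pi'}^n).$$
This follows by averaging (3) below over the inputs and iterating. Without noise, extending the length by a constant factor thus increases the total variation error by only a constant factor.

## 6 Conclusion

We determined the minimax exponent for the number of tasks needed to extrapolate a Bayes predictor from length $n$ to length $m\gg n$ over a VC class. Polynomially many short prompts always suffice, but they are a costly substitute for long ones. With $n=m$, a total of $m^{d+1+o(1)}$ labeled examples is enough. With any $n=o(m)$, at least $m^{2d+1-o(1)}$ are needed in the worst case.

**Limitations.** Our learner is not computationally efficient, and we do not show that empirical risk minimization attains its rate. Particular classes may be easier than $\mathcal C_d$. We do not determine the exact exponent for a fixed ratio $m/n>1$, for polynomially small $\varepsilon$, or for noiseless labels.

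---

# Appendix

## A Proofs of the Basic Regret Bounds

### A.1 Proof of Lemma 3.1

Compare two joint laws of a concept and a prompt. In the first, draw $(h,h')$ from the coupling, record $h'$, and generate the prompt from $h$. In the second, draw $h'\sim\tilde\pi$ and generate the prompt from $h'$. Data processing, the chain rule and convexity give
$$\mathrm{KL}(P_\pi^m\|P_{\tilde\pi}^m)\le\mathrm{KL}(\pi'\|\tilde\pi)+\mathbb E\,\mathrm{KL}(P_h^m\|P_{h'}^m).$$
The last divergence equals $\kappa m\rho(h,h')$, and $\kappa\le a$. For the final claim, take $\pi'=\tilde\pi$. ∎

### A.2 Proof of Proposition 3.3

Let $\delta$ be a small constant multiple of $\varepsilon$. Choose $k\asymp m\log m/\delta$ so that $m\xi_k\le\delta$. Take one input from each of the first $k$ prompts. Let $\mathcal N\subseteq\mathcal C$ contain one representative of each pattern on these inputs, and let $\pi'$ be the law of the representative of $h\sim\pi$.

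Let $\mathcal P$ consist of the priors on $\mathcal N$ whose weights are proportional to integers between $0$ and $\lceil|\mathcal N|/\delta\rceil$. Then $\log|\mathcal P|\lesssim k^d\log m$. Rounding each $\pi'(h)|\mathcal N|/\delta$ upward and normalizing gives $\tilde\pi\in\mathcal P$ with $\pi'\le(1+\delta)\tilde\pi$. On the event of Lemma 3.2, Lemma 3.1 yields
$$\mathrm{KL}(P_\pi^m\|P_{\tilde\pi}^m)\le(1+a)\delta.$$

Truncate $T'$ further prompts to length $m$, and put the uniform hyperprior on $\mathcal P$. Let $\hat\pi$ be the average of the posterior means after $0,\dots,T'-1$ prompts. These do not depend on $D$. The progressive mixture bound of Yang and Barron (1999) states that
$$\mathbb E\,\mathrm{KL}(P_\pi^m\|P_{\hat\pi}^m)\le\min_{\tilde\pi\in\mathcal P}\mathrm{KL}(P_\pi^m\|P_{\tilde\pi}^m)+\frac{\log|\mathcal P|}{T'}.$$
Failure of the event in Lemma 3.2 contributes at most $am/k\lesssim\delta$. Thus $T'\asymp k^d\log m/\delta$ gives regret $O(\delta)$. ∎

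## B Proof of Theorem 4.1

Let $H$ be the support of $\nu$ and let $\tau=|\nu|_d$. The *cells* of $I\subseteq[M]$ are the nonempty sets $\{h\in H:h_I=y\}$. Two cells are adjacent if their patterns differ in exactly one coordinate. Deleting $i$ from $I$ merges the pairs that are adjacent in direction $i$ and leaves the other cells unchanged.

Haussler et al. (1994) proved that a subset of the Boolean cube with VC dimension at most $d$ spans at most $d$ times as many edges as it has vertices. Apply this to the level sets of a weight $\omega\ge0$ on the cells and integrate. This gives the weighted form (see also Haussler, 1995)
$$\sum_{\{E,E'\}\text{ adjacent}}\min\{\omega(E),\omega(E')\}\le d\sum_E\omega(E).\tag{2}$$

### B.1 A Bound with Exponent $2d$

**Lemma B.1.** *For every $I$, we have $\|\nu_I\|_1\le(2\max\{|I|,2d\})^{2d}\,\tau$.*

*Proof.* If $k=|I|>d$, some pattern on $I$ is not realized and has mass zero. Join any other pattern to it by a path of at most $k$ edges in $\{0,1\}^I$. The masses at the ends of an edge in direction $i$ sum to an entry of $\nu_{I\setminus i}$. Hence $\|\nu_I\|_\infty\le k\max_i\|\nu_{I\setminus i}\|_\infty$. It follows that
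$$\|\nu_I\|_1\le4^d(2d)!\,\tau\qquad\text{whenever }|I|\le2d.$$

Next, $|x|+|y|-|x+y|\le2\min(|x|,|y|)$, so (2) gives
$$\frac1k\sum_{i\in I}\|\nu_{I\setminus i}\|_1\ge\Big(1-\frac{2d}k\Big)\|\nu_I\|_1.\tag{3}$$
For $k>2d$, repeatedly delete the best coordinate until $2d$ remain. Since $\prod_{j=2d+1}^k\frac j{j-2d}=\binom k{2d}$, we obtain
$$\|\nu_I\|_1\le\binom k{2d}4^d(2d)!\,\tau\le(2k)^{2d}\tau.\qquad∎$$

### B.2 Halving the Exponent

Fix $B\ge1$ and $q\in[1/2,1)$. For $E\subseteq H$, define
$$V(E)=\max_{J\subseteq[M],\ y\in\{0,1\}^J}e^{-|J|/B}\,\big|\nu(E\cap\{h_J=y\})\big|,\qquad \Psi(I)=\sum_{E\text{ cell of }I}V(E)^q.$$
Since $V(\{h\})=|\nu(h)|$ and $q<1$, we have $\Psi([M])\ge\|\nu\|_1^q$.

**One merge.** Suppose adjacent cells $E_0,E_1$ merge into $E$. Let $v=V(E_0)\ge V(E_1)=tv$ with $t\in[0,1]$. One extra coordinate separates $E_0$ from $E_1$, so $V(E)\ge e^{-1/B}v$. The triangle inequality gives $V(E)\ge(1-t)v$. Therefore
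$$V(E)^q\ge v^q\big(1-\min\{t,1/B\}\big)\ge v^q-v^qt^qB^{q-1}.$$
Here we used $x^q\ge x$ on $[0,1]$ and $\min(x,y)\le x^qy^{1-q}$. Thus the merge decreases $\Psi$ by at most
$$(1+B^{q-1})\min\{V(E_0)^q,V(E_1)^q\}.$$

**Iteration.** Put $d'=d(1+B^{q-1})\le2d$. By (2), each $I$ of size $k>4d$ contains a coordinate $i$ with
$$\Psi(I\setminus i)\ge(1-d'/k)\,\Psi(I)\ge e^{-d'/(k-2d)}\,\Psi(I).$$
Since $\sum_{k=4d+1}^M(k-2d)^{-1}\le\log M$, some $I$ of size $4d$ satisfies
$$\Psi(I)\ge M^{-d'}\|\nu\|_1^q.$$

**The remaining cells.** This $I$ has at most $16^d$ cells. By Lemma B.1 and the inequality $\ell+4d\le4dB\,e^{\ell/(2dB)}$, each of them satisfies
$$V(E)\le\max_{\ell\ge0}e^{-\ell/B}\big(2(\ell+4d)\big)^{2d}\tau\le(8dB)^{2d}\tau.$$
Consequently,
$$\|\nu\|_1\le(16^dM^{d'})^{1/q}(8dB)^{2d}\tau.$$

Choose $\sigma=\sqrt{\log\log M/\log M}\in(0,1]$, $q=1/(1+\sigma)$ and $B=(\log M)^{2/\sigma}$. Then $B^{q-1}\le1/\log M$, so $M^{d'}\le(eM)^d$. We conclude that
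$$\|\nu\|_1\le(128ed)^{2d}M^{d+d\sigma}(\log M)^{4d/\sigma}\,\tau=\Lambda(M)\,\tau.\qquad∎$$

## C Proofs on Length Generalization

### C.1 Proof of Lemma 4.3

Fix $J\subseteq S$ with $|J|\le d$ and $y\in\{0,1\}^J$. A prompt contains $J$ with probability
$$p_J=\binom n{|J|}\Big/\binom M{|J|}\ge p:=\Big(\frac n{dM}\Big)^d.$$
The statistic
$$\frac{\mathbf 1\{J\text{ is observed}\}}{p_J}\prod_{i\in J}\frac{\mathbf 1\{Y_i=y_i\}-\eta}{1-2\eta}$$
has mean $\mu(h_J=y)$. With $G=(1-2\eta)^{-d}$, its absolute value is at most $G/p$ and its second moment is at most $G^2/p$.

Put $\tau=\delta_0/\Lambda(M)$. By Bernstein's inequality, the average over $T_0$ prompts has error exceeding $\tau$ with probability at most $2\exp(-T_0p\tau^2/(4G^2))$. There are at most $(3M)^d$ pairs $(J,y)$. By (1), all errors are at most $\tau$ with probability at least $1-\delta_0$.

Let $\hat\mu\in\Delta(H)$ minimize the largest deviation from these averages. On this event, $|\hat\mu_S-\mu_S|_d\le2\tau$, so Theorem 4.1 gives $\mathrm{TV}(\hat\mu_S,\mu_S)\le\delta_0$. Off the event, the distance is at most one. ∎

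### C.2 Proof of Proposition 4.4

**Parameters.** Set
$$R=\lceil\sqrt{\log m}\rceil,\qquad\delta_0=2^{-R}\delta,\qquad M=\lceil m\log^2m/\delta_0\rceil.$$
Define $T_0$ by (1), and let
$$K=\lceil(nT_0/\delta^2)^{1/R}\rceil,\qquad T=2RKT_0.$$
Both $M$ and $T_0$ are at most polynomial in $m$, so $K=e^{O(\sqrt{\log m})}$. Hence $T$ satisfies the stated bounds. Also, $N=nT$ satisfies $2M\le N\le m^{O(1)}$.

**Reduction to Bayes risk.** The pool experiment has finitely many outcomes. Its deterministic estimators therefore form a compact convex set, on which the risk is continuous and convex. By the minimax theorem (Fan, 1953), it suffices to bound the Bayes risk by $9\delta$ when $\mu$ has an arbitrary finitely supported law. Fix such a law.

Let $O_t$ denote the indices and labels of the $t$th prompt, and let $\mathcal O_t=(O_1,\dots,O_t)$. A *$(t,\epsilon,b)$-hint* is a finitely valued random element $Z$ of $\Delta(H)$, generated from $(\mu,\mathcal O_t)$ and independent randomness, such that
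$$\mathbb E\,W(\mu,Z)\le\epsilon,\qquad I(\mu;Z\mid\mathcal O_t)\le b.$$

**Simulation.** Fix a time $s\le T/2$, and let $\bar\mu\in\Delta(H)$ be generated from $(\mu,\mathcal O_s)$ and independent randomness. Draw a uniform $M$-subset $S$ of the indices not used in $\mathcal O_s$. Simulate $T_0$ independent $S$-prompts from $\bar\mu$, and let $Z'$ be the estimate of Lemma 4.3. We claim that
$$\mathbb E\,W(\bar\mu,Z')\le4\delta_0.\tag{4}$$

Coupling the restrictions to $S$ maximally gives
$$W(\bar\mu,Z')\le\mathrm{TV}(\bar\mu_S,Z'_S)+\max\{c(h,g):h,g\in H,\ h_S=g_S\}.$$
The first term has mean at most $2\delta_0$. Marginally, $S$ is a uniform $M$-subset of $[N]$. By a union bound over pairs in $H$, the second term exceeds $\delta_0$ with probability at most
$$(N+1)^{2d}e^{-M\delta_0/m}\le(N+1)^{2d}e^{-\log^2m}\le\delta_0.$$
Since $c\le1$, this proves (4).

**Lemma C.1 (shrinking a hint).** *Suppose a $(t,\epsilon,b)$-hint exists and $t+KT_0\le T/2$. Then an $(s,\,2\epsilon+4\delta_0,\,b/K)$-hint exists for some $s\in[t,t+KT_0)$.*

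*Proof.* Given $(\mu,\mathcal O_t)$, the hint $Z$ is independent of all later prompts. The chain rule and data processing give
$$\sum_{s=t}^{t+KT_0-1}I(Z;O_{s+1}\mid\mathcal O_s)\le I(Z;\mu\mid\mathcal O_t)\le b.$$
Choose $s$ whose summand is at most $b/(KT_0)$. Run the simulation at time $s$ with
$$\bar\mu=\mathbb E[\mu\mid Z,\mathcal O_s].$$
Denote the simulated prompts by $\tilde O_1,\dots,\tilde O_{T_0}$ and the output by $Z'$.

By convexity of $W$, we have $\mathbb EW(Z,\bar\mu)\le\mathbb EW(Z,\mu)\le\epsilon$. The triangle inequality and (4) then give $\mathbb EW(\mu,Z')\le2\epsilon+4\delta_0$.

Given $\mathcal O_s$, the simulation depends on $\mu$ only through $Z$, and $S$ is independent of $Z$. Given $(Z,S,\mathcal O_s)$, the simulated prompts are i.i.d. Therefore
$$I(\mu;Z'\mid\mathcal O_s)\le I(Z;\tilde O_{1:T_0}\mid\mathcal O_s,S)\le T_0\,I(Z;\tilde O_1\mid\mathcal O_s,S).$$

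Write $\tilde O_1=(\tilde J,\tilde Y)$ for its indices and labels. Given $\mathcal O_s$, the pair $(S,\tilde J)$ is independent of $Z$. Given $(\mathcal O_s,\tilde J)$, the set $S$ is independent of $(Z,\tilde Y)$. Hence
$$I(Z;\tilde O_1\mid\mathcal O_s,S)=I(Z;\tilde Y\mid\mathcal O_s,\tilde J)=I(Z;\tilde O_1\mid\mathcal O_s).$$

Finally, $\tilde O_1$ and $O_{s+1}$ have the same conditional law given $(Z,\mathcal O_s)$. In both, the indices form a uniform tuple of unused indices. In both, the labels follow $\bar\mu$, because their law is linear in the prior. The last mutual information is therefore at most $b/(KT_0)$. ∎

**Removing the hint.** Running the simulation at time zero with $\bar\mu=\mu$ gives a $(0,4\delta_0,nT_0)$-hint, since it depends on $\mu$ only through $nT_0$ binary labels. Apply Lemma C.1 a total of $R$ times. We obtain $t\le T/2$ and a hint $Z$ with
$$\mathbb EW(\mu,Z)\le4\delta_0(2^{R+1}-1)\le8\delta,\qquad I(\mu;Z\mid\mathcal O_t)\le nT_0K^{-R}\le\delta^2.$$

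Draw $Z''$ from the conditional law of $Z$ given $\mathcal O_t$, using fresh randomness. By Pinsker's inequality, the laws of $(\mu,\mathcal O_t,Z)$ and $(\mu,\mathcal O_t,Z'')$ are within total variation distance $\delta$. Since $W\le1$, we have $\mathbb EW(\mu,Z'')\le9\delta$. By convexity, the deterministic estimator $\mathbb E[Z\mid\mathcal O_t]$ satisfies the same bound. ∎

### C.3 Proof of Theorem 4.5

Apply Proposition 4.4 with $\delta=\varepsilon/(C\log m)\le 1/2$, conditionally on the shuffled inputs. Let $\mathcal N\subseteq\mathcal C$ contain one representative of each pattern in $H$, and view $\hat\mu$ as a prior on $\mathcal N$. The learner outputs $Q_{\tilde\pi}$, where
$$\tilde\pi=(1-\delta)\hat\mu+\delta\,\mathrm{Unif}(\mathcal N).$$

Put $w=W(\mu,\hat\mu)$, and couple $h\sim\pi$ with $\hat h\sim\hat\mu$ so that $\mathbb Ec(h,\hat h)=w$. Let $h'=\hat h$ if $c(h,\hat h)<1$. Otherwise, let $h'$ be the representative of $h$. In both cases, $m\rho_N(h,h')\le c(h,\hat h)$.

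The two cases split the law of $h'$ as $\pi'=\pi_1+\pi_2$, where $\pi_1\le\hat\mu$ and $\pi_2$ has mass at most $w$. By the log-sum inequality,
$$\mathrm{KL}(\pi'\|\tilde\pi)\le\sum_{\mathcal N}\pi_1\log\frac{\pi_1}{(1-\delta)\hat\mu}+\sum_{\mathcal N}\pi_2\log\frac{\pi_2|\mathcal N|}{\delta}\le2\delta+w\log\frac{|\mathcal N|}\delta.$$
On the event of Lemma 3.2, Lemma 3.1 now gives
$$\mathrm{Reg}_m(Q_{\tilde\pi})\le2\delta+w\log\frac{|\mathcal N|}\delta+a(2w+m\xi_N).$$
The complementary event contributes at most $am/N$ in expectation. We have $\mathbb Ew\le9\delta$, $|\mathcal N|\le(N+1)^d$ and $m^2/\delta^2\le N\le m^{O(1)}$. The expected regret is thus $O(\delta\log m)$, which is at most $\varepsilon$ for large $C$. ∎

## D Proofs of Minimax Lower Bounds

### D.1 A Family of Priors

Fix $\zeta\in(0,1)$. We take $\zeta=1/2$ for parts 1 and 3 of Theorem 5.1, and choose it below for part 2. Set $L=\lceil e^{2\varepsilon+7}\rceil$, so that $L\le\sqrt m$. Let $M$ be the largest multiple of $L$ with $(1+\zeta)dM\log M\le\kappa m$. Then
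$$M\asymp\frac m{\log m},\qquad (1+\zeta)\log M\le\frac{\kappa m}{dM}\le(1+\zeta+o(1))\log M.\tag{5}$$

Let $D$ be uniform on $[d]\times[M]$, and let $u$ be the uniform prior on $z\in[M]^d$. Partition $[M]^d$ into cubes of side $L$. Let $g(z)$ be the cube containing $z$, and let $r(z)=\sum_iz_i\bmod L$. For $s=(s_g)_g$ with entries in $\mathbb Z_L$, define the prior
$$\pi_s(z)=\frac{1+L\,\mathbf 1\{r(z)=s_{g(z)}\}}{2M^d}.$$
We draw the entries of $s$ independently and uniformly.

Write $p_z(y\mid x)$ for the label law under $h_z$, and $p_u$ for its average under $u$. Let $p_0$ be the label law under the all-zero function. Then
$$\frac{p_z}{p_0}=\prod_{i=1}^d\ell_{i,z_i},\qquad \ell_{ij}=\prod_{k:X_k=(i,j)}A^{2Y_k-1}.$$

### D.2 Long Prompts Identify the Task

We use the likelihood threshold argument for pulse-position codes (Verdú, 1990). Under $h_z$, for a prompt of length $k\le m$, the variable $\log\ell_{i,z_i}$ is a sum of $k$ i.i.d. terms in $\{0,\pm a\}$. Its mean is $\kappa k/(dM)$, and its variance is $O(\log M)$ by (5). Bernstein's inequality gives $c_0=c_0(\eta,\zeta)>0$ such that
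$$\Pr\Big(\Big|\log\ell_{i,z_i}-\frac{\kappa k}{dM}\Big|>\frac\zeta2\log M\Big)\le2M^{-c_0}.\tag{6}$$

For $k=m$, decode $z_i$ as an index $j$ with $\ell_{ij}\ge M^{1+\zeta/2}$. By (5) and (6), the correct index fails this test with probability at most $2M^{-c_0}$. An incorrect index has $\mathbb E\ell_{ij}=1$, so it passes with probability at most $M^{-1-\zeta/2}$. The total error probability is at most $d(2M^{-c_0}+M^{-\zeta/2})$.

Let $F$ be the test prompt and $z$ its task. Fano's inequality yields
$$H(z\mid F)\le\log2+o(1),\tag{7}$$
where $H$ denotes entropy in this appendix.

### D.3 From Information to Regret

Fix a cube $g$, and define
$$\nu(z)=\mathbf 1\{z\in g\}\,\frac{L\,\mathbf 1\{r(z)=s_g\}-1}{2M^d}.$$
The prior $\pi_s-\nu$ does not depend on $s_g$ and is at least $u/2$. The measure $\nu$ sums to zero along every axis-parallel line, and
$$\|\nu\|_2^2=\frac{L^d(L-1)}{4M^{2d}}.\tag{8}$$
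Bounding KL divergence by $\chi^2$ divergence gives
$$\mathrm{KL}(P^n_{\pi_s}\|P^n_{\pi_s-\nu})\le\chi:=\max_{g,s_g}\ 2\,\mathbb E_X\sum_y\frac{\big(\sum_z\nu(z)p_z(y\mid X)\big)^2}{p_u(y\mid X)}.$$
Thus the pretraining data $\mathcal O$ satisfy
$$I(s_g;\mathcal O)\le I(s_g;\mathcal O\mid s_{-g})\le T\chi.$$

The cube $g(z)$ of the test task is independent of $(s,\mathcal O)$. Given $g(z)=g$, the residue $r(z)$ is set to $s_g$ with probability $1/2$ and is otherwise drawn uniformly. Therefore
$$H(r(z)\mid s,\mathcal O,g(z))\le\log2+\tfrac12\log L,\qquad H(r(z)\mid\mathcal O,g(z))\ge\log L-T\chi.$$
It follows that $I(s;z\mid\mathcal O)\ge\frac12\log L-\log2-T\chi$.

The posterior predictive law minimizes expected KL divergence. By (7), every learner therefore has average regret at least
$$I(s;F\mid\mathcal O)\ge I(s;z\mid\mathcal O)-H(z\mid F)\ge\tfrac12\log L-2-T\chi.$$
If $T\chi\le1$, this exceeds $\varepsilon$. Hence
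$$T^*\ge1/\chi.\tag{9}$$

### D.4 Proof of Parts 1 and 2

By symmetry,
$$\theta=M^{-d}\,\mathbb E_X\sum_y\frac{p_z(y\mid X)^2}{p_u(y\mid X)}$$
does not depend on $z$. It is the probability that, under the prior $u$, a posterior draw based on $n$ examples equals the true task. Cauchy–Schwarz over the $L^d$ points of $g$, together with (8), gives
$$\chi\le2\|\nu\|_2^2\,L^dM^d\,\theta\le L^{2d+1}M^{-d}\,\theta.\tag{10}$$
Since $\theta\le1$ and $L^{2d+1}\lesssim e^{(4d+2)\varepsilon}$, part 1 follows from (5) and (9).

For part 2, choose $\zeta$ so that $(1+\zeta)/\gamma<1-\zeta$. By (5), we have $\kappa n/(dM)\le(1-\zeta)\log M$. For $z\sim u$, any randomized decoder $\hat z$ and any $t>0$,
$$\Pr(\hat z=z)\le\Pr\Big(\frac{p_z}{p_0}>t\Big)+\frac t{M^d}\sum_{z'}\Pr\nolimits_{p_0}(\hat z=z')=\Pr\Big(\frac{p_z}{p_0}>t\Big)+\frac t{M^d}.$$
Taking $t=M^{d(1-\zeta/2)}$ and applying (6) in each block gives
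$$\theta\le2dM^{-c_0}+M^{-d\zeta/2}.$$
Substituting into (10) proves part 2, after decreasing the exponent to absorb logarithms. ∎

### D.5 Proof of Part 3

Put $\lambda=n/M$. Under $u$, each input is marked with probability $1/M$. By Jensen's inequality, for all $x$ and $y$,
$$\frac{p_u}{p_0}\ge\exp\Big(\mathbb E_{z\sim u}\log\frac{p_z}{p_0}\Big)\ge e^{-a\lambda}.$$
Since $\nu$ sums to zero along axis-parallel lines,
$$\sum_z\nu(z)\frac{p_z}{p_0}=\sum_z\nu(z)\prod_{i=1}^d(\ell_{i,z_i}-1).$$

Condition on the inputs, and let $N_{ij}$ count the occurrences of $(i,j)$. Under $p_0$, the variables $\ell_{ij}$ are independent, with mean one and variance at most $A^{N_{ij}}-1$. The products above are therefore orthogonal for distinct $z$. This gives
$$\chi\le2e^{a\lambda}\,\|\nu\|_2^2\,\max_z\mathbb E_X\prod_{i=1}^d\big(A^{N_{i,z_i}}-1\big).$$

Expand each factor as
$$A^{N_{ij}}-1=\sum_{\varnothing\ne J\subseteq[n]}(A-1)^{|J|}\,\mathbf 1\{X_k=(i,j)\text{ for all }k\in J\}.$$
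Only disjoint nonempty sets $J_1,\dots,J_d$ contribute to the product. If $n<d$, there are none, so $\chi=0$ and $T^*=\infty$. Otherwise, take expectations and then drop the disjointness restriction:
$$\mathbb E_X\prod_{i=1}^d\big(A^{N_{i,z_i}}-1\big)\le\Big[\Big(1+\frac{A-1}{dM}\Big)^n-1\Big]^d\le(A\lambda)^de^{dA\lambda}.$$

Using $a\le A$, (5) and (8), we conclude that
$$\chi\le L^{d+1}M^{-2d}(A\lambda)^de^{(d+1)A\lambda}\lesssim e^{(4d+2)\varepsilon}\,\frac{n^d\log^{3d}m}{m^{3d-Cn/m}}.$$
Part 3 follows from (9). ∎
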